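\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\oS}{\overline{\Sigma}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\NN}{NN}

\title{The Topology of Discontinuities in\\ Optimal, Incomplete and Extremal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incomplete transport (IT) deforms the optimal transport (OT) map into the extremal transport (ET) map, which sends each input to its nearest neighbor in the target domain. Neural solvers fit these maps with continuous networks, although the maps are in general discontinuous. We determine the topology of their discontinuity sets for the quadratic cost in every dimension. Let the source have a positive continuous density on $\R^D$, and let the target have a density between two positive constants on a Lipschitz body $K$. Then for OT, for IT with any weight, and for ET, the discontinuity set is homotopy equivalent to $\inte(\conv K)\setminus K$. For OT, a local version holds on arbitrary source domains. The key step is a regularity theorem: Brenier potentials onto Lipschitz bodies are strictly convex, even if neither domain is convex. Its proof also shows that the OT map from a Lipschitz body onto a convex one is continuous up to the boundary. Finally, we show that the topological law fails for a three-dimensional target in $\R^7$.
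\end{abstract}

\section{Introduction}

In \textbf{unpaired translation}, one looks for a map $T$ whose outputs lie in a target domain $K$ and stay similar to the inputs. Gazdieva, Korotin, Selikhanovych and Burnaev \cite{ENOT} proposed a family of such maps $T_w$, indexed by a weight $w\in[1,\infty]$. At $w=1$ it is the OT map. At $w=\infty$ it is the nearest-neighbor projection onto $K$. They fit $T_w$ with a neural network. A network is continuous, so wherever $T_w$ jumps, the network has to interpolate and may leave $K$. One would therefore like to know where $T_w$ jumps.

The two ends of the family are understood very differently. The nearest-neighbor projection jumps on the \textbf{medial axis}. By a theorem of Lieutier \cite{Lieutier}, the medial axis of a bounded open set has the homotopy type of that set. The OT map solves a Monge--Amp\`ere equation that depends on both densities. It is continuous if $K$ is convex \cite{Caf92}, and its singular set is small in general \cite{FK,DPF,CLLLW}. In dimension three and higher, much less is known about the global shape of this set (\S\ref{sec-related}). The family $T_w$ suggests a question: does the topology of the medial axis \textbf{survive the whole deformation}, down to OT?

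\textbf{Contributions.} We prove that it does for full-dimensional Lipschitz targets. We first show that OT maps onto such targets have a continuous inverse, defined across the jumps as well (\S\ref{sec-collapse}). This inverse is a homotopy equivalence from the region that the map jumps over to the discontinuity set (\S\ref{sec-topology}). For sources with positive density, the homotopy type therefore depends on $K$ alone, and not on the densities or on $w$ (\S\ref{sec-link}). We also show that this fails for lower-dimensional targets (\S\ref{sec-thin}).

\textbf{Notation.} We work in $\R^D$, $D\geq2$. We write $B(x,r)$ for open balls, $|A|$ for Lebesgue measure and $T\sharp\PP$ for pushforwards. Convex functions are proper, lower semicontinuous and may equal $+\infty$. The conjugate of $u$ is $u^*$ and its subdifferential is $\partial u$, so $y\in\partial u(x)$ if and only if $x\in\partial u^*(y)$. We write $\simeq$ for homotopy equivalence of spaces and for homotopy of maps. A space is \emph{locally contractible} if every neighborhood of a point contains a smaller one whose inclusion into it is null-homotopic.

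\section{Background on Optimal Transport}

\textbf{Standard OT formulation.} Let $\PP,\QQ$ be probability measures with finite second moments, and let $\PP$ have a density. By Brenier's theorem \cite{Brenier}, the cost $\int|x-y|^2d\pi$ has a unique minimizer among plans $\pi$ with marginals $\PP,\QQ$. It is induced by a map $T=\nabla\varphi$, where the \emph{potential} $\varphi$ is convex. We put $\psi=\varphi^*$. If $\QQ$ also has a density, then $\nabla\psi\sharp\QQ=\PP$.

\textbf{IT and ET formulations.} For $w\in[1,\infty)$, the IT problem \cite{ENOT} is
\begin{equation}
\min\Big\{\int|x-y|^2\,d\pi(x,y):\ \pi_x=\PP,\ \pi_y\leq w\QQ\Big\}.
\label{it}
\end{equation}
For $w=1$ this is OT. In the ET problem ($w=\infty$), the second constraint becomes $\Supp(\pi_y)\subset K$, where $K=\Supp(\QQ)$. Its solution sends $x$ into the set $\NN(x)$ of nearest neighbors of $x$ in $K$. It is the gradient of
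\[
\varphi_\infty(x)=\max_{y\in K}\big\{x\cdot y-\tfrac12|y|^2\big\}.
\]

\textbf{Assumptions.} A \emph{Lipschitz body} is a non-empty compact set which, near each boundary point and after a rotation, coincides with the epigraph of a Lipschitz function. It need not be connected. We use two assumptions.
\begin{itemize}
\item[(A1)] $\PP$ has a density $p$ which is bounded on bounded sets. We fix an open set $\Omega$ on which $p$ is locally bounded below by positive constants.
\item[(A2)] $K=\Supp(\QQ)$ is a Lipschitz body, and $\QQ$ has a density $q$ which lies between two positive constants on $K$.
\end{itemize}
Nothing is assumed about the shape of $\Omega$. For a Gaussian source, one takes $\Omega=\R^D$.

\textbf{Discontinuities and gaps.} The \emph{discontinuity set} $\Sigma$ consists of the points $x\in\Omega$ where $\partial\varphi(x)$ has more than one element. These are the points where a selection of $\partial\varphi$ is discontinuous. We write $\oS$ for its closure in $\Omega$. A \emph{cavity} of $K$ is a bounded component of $\R^D\setminus K$. The \emph{gap} of $K$ is the open set
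\[
\Gap(K)\stackrel{def}{=}\inte(\conv K)\setminus K.
\]

\section{Main Results}

We first construct the inverse of the OT map (\S\ref{sec-collapse}) and use it to describe $\Sigma$ (\S\ref{sec-topology}). We then treat all the weights $w$ (\S\ref{sec-link}) and lower-dimensional targets (\S\ref{sec-thin}). The proofs are in Appendix \ref{sec-proofs}.

\subsection{Transport Maps Do Not Collapse}
\label{sec-collapse}

For $D\geq3$, bounds on the densities do not prevent an OT map from sending a whole segment to one point. Pogorelov's example \cite{Pogorelov} does so, and its target is pinched at that point. The classical remedy is to assume that the target is convex \cite{Caf92}. We show that a Lipschitz boundary is enough.

\begin{theorem}[Strict convexity without convex domains]
\label{thm-strict}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] If $x\in\Omega$ and $x'\in\R^D\setminus\{x\}$, then $\partial\varphi(x)\cap\partial\varphi(x')=\emptyset$.
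\item[(ii)] Suppose that $\Omega$ is bounded and convex, $\PP(\Omega)=1$ and $\inf_\Omega p>0$. Then the OT map from $\QQ$ to $\PP$ is continuous on $K$, including its boundary.
\end{itemize}
\end{theorem}

The idea is as follows. A collapsed segment is a kink of $\psi$. Near the kink, we stretch $\psi$ by a large factor in a direction that points into $K$. The stretched function carries much more mass than $\psi$. However, on one side of a kink the slope is almost constant, so the stretched function can be positioned to exceed $\psi$ only on a small set. This violates the comparison principle.

Put $\cD=\partial\varphi(\Omega)$. This set consists of the outputs of $T$ and the points that $T$ jumps over. By Theorem \ref{thm-strict}, each $y\in\cD$ belongs to $\partial\varphi(x)$ for exactly one $x$, which we denote by $S(y)$.

\begin{theorem}[The inverse map]
\label{thm-inverse}
Assume (A1) and (A2). The set $\cD$ is open, and $S:\cD\to\Omega$ is continuous, proper and onto. Moreover,
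\begin{equation}
S(\cD\setminus K)\subset\Sigma,\qquad S^{-1}(\oS)=\cD\setminus\inte K,
\label{preimage}
\end{equation}
and $T$ is a homeomorphism from $\Omega\setminus\oS$ onto $\cD\cap\inte K$. If $\Omega=\R^D$, then $\cD=\inte(\conv K)$.
\end{theorem}

\subsection{Topology of the Discontinuity Set}
\label{sec-topology}

The map $S$ crushes the open set $\cD\setminus K$ into a null set. Our central result says that it preserves the homotopy type while doing so, both globally and locally.

\begin{theorem}[Discontinuities have the homotopy type of the skipped region]
\label{thm-homotopy}
Assume (A1) and (A2). For every open $O\subset\Omega$, both maps
\[
\partial\varphi(O)\setminus K\ \xrightarrow{\ S\ }\ \Sigma\cap O\ \hookrightarrow\ \oS\cap O
\]
are homotopy equivalences. The sets $\Sigma$ and $\oS$ are locally contractible.
\end{theorem}

The densities here are only measurable. The theorem identifies the discontinuities that stay inside the source domain.

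\begin{corollary}[Compact components come from cavities]
\label{cor-cavities}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] The compact components of $\oS$ are exactly the sets $S(\overline H)$, where $H$ is a cavity with $\overline H\subset\cD$. Distinct cavities give distinct components, and $S(\overline H)\simeq H$.
\item[(ii)] Every cavity satisfies $\overline H\subset\cD$ if $\Omega=\R^D$, or if the source is as in Theorem \ref{thm-strict}(ii).
\item[(iii)] If $K$ has no cavity, then every point of $\Sigma$ is joined by a path in $\Sigma$ to points outside any given compact subset of $\Omega$.
\end{itemize}
\end{corollary}

\subsection{Link between Optimal, Incomplete and Extremal Transport}
\label{sec-link}

To cover all the weights, we need two facts which are essentially known. The first is standard in partial transport \cite{FigPartial}. The second is a form of Lieutier's theorem \cite{Lieutier} which includes the unbounded component of $\R^D\setminus K$.

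\begin{proposition}[IT maps are OT maps onto the same body]
\label{prop-it}
Assume (A1), (A2) and $K\subset\Omega$. For $w\in[1,\infty)$, problem \eqref{it} has a unique solution. It is induced by the OT map $T_w$ from $\PP$ to a measure $\QQ_w$ which satisfies (A2) with the same $K$.
\end{proposition}

\begin{proposition}[Discontinuities of ET]
\label{prop-et}
Let $K$ be any compact set whose convex hull has non-empty interior. Then the medial axis $\Sigma_\infty=\{x:\#\NN(x)\geq2\}$ is homotopy equivalent to $\Gap(K)$.
\end{proposition}

Let $\Sigma_w$ be the discontinuity set of $T_w$. We can now answer the question from the introduction.

\begin{theorem}[The homotopy type depends only on the target domain]
\label{thm-main}
Assume (A1) with $\Omega=\R^D$, and (A2). Then
\[
\Sigma_w\simeq\Gap(K)\qquad\text{for every }w\in[1,\infty].
\]
For finite $w$, the same holds for the closure of $\Sigma_w$.
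\end{theorem}

In particular, the discontinuity set of the OT map is homotopy equivalent to the medial axis of the target.

\subsection{Lower-Dimensional Targets}
\label{sec-thin}

Proposition \ref{prop-et} allows $K$ to be a low-dimensional manifold. For OT this is not possible, even for flat pieces with uniform densities. In $\R^7=\R^3\times\R^3\times\R$, consider the three disjoint discs
\[
K_\pm=\mathbb B\times\{0\}\times\{\pm1\},\qquad K_0=\{0\}\times\mathbb B\times\{0\},
\]
where $\mathbb B$ is the closed unit ball of $\R^3$. Let $K$ be their union.

\begin{theorem}[The topology can change with the weight]
\label{thm-thin}
Let $\PP$ be the standard Gaussian on $\R^7$. Let $\QQ$ be uniform on each disc, with mass $\varepsilon$ on $K_0$ and mass $(1-\varepsilon)/2$ on each of $K_\pm$. For all sufficiently small $\varepsilon>0$, the set $\Sigma_1$ is contractible, whereas $\Sigma_\infty\simeq\Gap(K)\simeq\mathbb S^3$.
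\end{theorem}

\section{Related work}
\label{sec-related}

\textbf{Regularity of OT maps.} Caffarelli proved interior strict convexity and H\"older regularity for convex targets \cite{Caf90,Caf92}, and regularity up to the boundary when both domains are convex \cite{CafBdry}. Boundary regularity is also known for small perturbations of convex domains \cite{CLW}. In the plane, strict convexity follows from a classical local theorem of Alexandrov, see \cite{FigPlane}. To our knowledge, Theorem \ref{thm-strict} is new for general Lipschitz bodies when $D\geq3$.

\textbf{Size of the singular set.} Without convexity, OT maps are regular outside a closed null set \cite{FK,DPF}. Chen, Li, Li, Liu and Wu \cite{CLLLW} recently bounded the Hausdorff dimension of the singular set by $D-1$ under their regularity hypotheses. These results concern its size, and ours concern its topology.

\textbf{Shape of the singular set.} The planar case was studied by Yu \cite{Yu} and Figalli \cite{FigPlane}. Kitagawa and McCann \cite{KM} describe the tears for targets made of separated convex pieces. The closest result to ours in all dimensions is due to Kim and Kitagawa \cite{KK}: if the target has no cavity, then the potential has no isolated singular point. They allow more general costs and supports. Under (A1) and (A2), Corollary \ref{cor-cavities} excludes every compact component in this case, and classifies such components when there are cavities. McCann and Rakshit \cite{MR} study how the mass of collapsed cavities is distributed over the discontinuity set. Martel \cite{Martel} studies the topology of singularities of optimal semicouplings. We are not aware of an earlier determination of the homotopy type of $\Sigma$ in general dimension.

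\textbf{Medial axes.} Lieutier's theorem \cite{Lieutier} was extended to Riemannian distances \cite{ACNS} and to Hamilton--Jacobi equations \cite{CCF}. These proofs use that minimizing segments are free of singularities before their endpoints. The transport segments of an OT map do not have this property, and we use the inverse map $S$ instead.

\textbf{IT and ET.} The paper \cite{ENOT} proves that IT costs converge to the ET cost, and that IT plans approach the set of ET plans weakly. Weak convergence alone does not determine the topology of the discontinuity sets.

\section{Illustrative Examples}

Here the source is Gaussian, the target satisfies (A2), and $w\in[1,\infty]$ is arbitrary. Each claim follows from Theorem \ref{thm-main} by computing the gap.

\textbf{Convexity is necessary.} The gap is empty if and only if $K$ is convex. Hence $T_w$ is continuous if and only if $K$ is convex. No choice of the weight or of the density $q$ changes this.

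\textbf{Arbitrary shapes.} Let $H$ be a bounded open set with smooth boundary, and let $K$ be a large closed ball with $H$ removed. Then $\Sigma_w\simeq H$. For a spherical shell, $\Sigma_w$ is thus contractible however rough $q$ is.

\textbf{Knots.} In $\R^3$, let $K$ be the union of the shell $\{1\leq|y|\leq2\}$ and a thin closed tube around a smooth knot in $B(0,1)$. Then $\Sigma_w$ is connected, and its fundamental group is the group of the knot.

\section{Potential Impact}

\textbf{(1) Diversity.} ET maps can send many inputs to one output, a limitation noted in \cite[Appendix A]{ENOT}. In the setting of Proposition \ref{prop-it}, Theorem \ref{thm-strict} shows that exact collapse never occurs in $\Omega$ at a finite weight.

\textbf{(2) Outputs outside the domain.} A continuous model that is accurate around a cavity has to generate all of it.

\begin{proposition}[Continuous translators fill the cavities]
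\label{prop-fill}
Assume (A1) and (A2), and let $H$ be a cavity with $\overline H\subset\cD$. There are a compact set $Z\subset\Omega\setminus\oS$ and $\eta>0$ such that every continuous $G:\Omega\to\R^D$ with $|G-T|<\eta$ on $Z$ satisfies $H\subset G(\Omega)$.
\end{proposition}

\textbf{(3) Checking solvers.} Theorem \ref{thm-main} gives invariants of the exact map that can be computed from $K$ without solving a transport problem. They may be useful for testing solvers on non-convex targets, where exact maps are rarely available.

\textbf{Limitations} are discussed in Appendix \ref{sec-limitations}.

\appendix

\section{Limitations}
\label{sec-limitations}

\textbf{Costs and targets.} We treat only the quadratic cost. The results for finite $w$ need a full-dimensional target, and Theorem \ref{thm-thin} shows that this cannot simply be dropped.

\textbf{Bounded sources.} If $\Omega\neq\R^D$, then the skipped region $\cD\setminus K$ may be smaller than $\Gap(K)$ and may depend on the densities. For convex sources, Corollary \ref{cor-cavities} still describes the compact components in terms of $K$ alone. We do not treat IT with $w>1$ when $K\not\subset\Omega$.

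\textbf{Qualitative statements.} We give no explicit modulus of continuity for $S$, and we make no claims about the training of neural solvers.

\section{Proofs}
\label{sec-proofs}

We use three facts about a convex function $f$, see \cite[\S\S23--25]{Rock}.
\begin{itemize}
\item[(C1)] On $\inte\dom f$, the map $\partial f$ is upper semicontinuous with non-empty compact convex values. Each value is the convex hull of limits of gradients. If $\partial f(a)$ is non-empty and bounded, then $a\in\inte\dom f$.
\item[(C2)] Suppose that $\partial f(a)\neq\emptyset$ and $a+tv\in\inte\dom f$ for some $t>0$. Then the directional derivative satisfies $f'(a;v)=\max_{x\in\partial f(a)}v\cdot x$. The maximizers are the subgradients of $f'(a;\cdot)$ at $v$.
\item[(C3)] Let finite convex functions $f_k$ converge pointwise to a finite $f$ on an open convex set. If $a_k\to a$ in this set and the gradients exist, then $\nabla f_k(a_k)\to\nabla f(a)$.
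\end{itemize}

\begin{lemma}[Comparison with a stretched potential]
\label{lem-stretch}
Let $\mu,\mu'$ be probability measures whose densities $\varrho,\varrho'$ are bounded on bounded sets. Let $u$ be convex with $\nabla u\sharp\mu=\mu'$. There are no points $m,z\in\dom u$ and $y_0\in\Supp(\mu')$, vector $v$, open set $\Lambda$ and numbers $c,\delta>0$ satisfying all of the following:
\begin{itemize}
\item[(a)] $\varrho\geq c$ almost everywhere on $B(m,\delta)\cap\dom u$;
\item[(b)] $y_0$ is the only maximizer of $y\mapsto(z-m)\cdot y$ on $\partial u(m)$;
\item[(c)] $\varrho'\geq c$ almost everywhere on $\Lambda$, and $y+tv\in\Lambda$ whenever $y\in\Supp(\mu')\cap B(y_0,\delta)$ and $0<t\leq\delta$;
\item[(d)] $v\cdot x>v\cdot m$ for some $x\in\partial u^*(y_0)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-stretch}]
Suppose that they exist, and put $g=u^*$.

\emph{Step 1: normalization.} The function $g$ is finite $\mu'$-almost everywhere, so $\Lambda\subset\inte\dom g$. By (C2), (c) and (d), there is $x_0\in\partial g(y_0)$ with $v\cdot x_0=g'(y_0;v)>v\cdot m$. We translate the two measures and adjust $u$ by an affine function so that $x_0=y_0=0$ and $g(0)=0$. We rescale $v$, decreasing $\delta$ if needed, so that $v\cdot m=-1$. Put $s(y)=-m\cdot y$. Since $0,m\in\partial g(0)$, we have $u(0)=u(m)=0$ and
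\begin{equation}
g\geq\max\{0,-s\},\qquad g(tv)=o(t)\quad\text{as }t\downarrow0.
\label{kink}
\end{equation}
The set $F=\{g=0\}\cap\{s=0\}$ is closed and lies in $\partial u(m)$. By (b),
\begin{equation}
z\cdot y<0\qquad\text{for }y\in F\setminus\{0\}.
\label{exposed}
\end{equation}

\emph{Step 2: constants.} Choose $t_1,r_1,C_1>0$ with $g\leq C_1$ on $\overline B(t_1v,2r_1)$. If $|y|\leq r_1$, $x\in\partial g(y)$ and $|e|=1$, then $x\cdot(t_1v+r_1e)\leq g(y+t_1v+r_1e)\leq C_1$. With $R=(C_1+t_1)/r_1$, this gives
\begin{equation}
|y|\leq r_1,\quad x\in\partial g(y),\quad v\cdot x\geq-1\qquad\Longrightarrow\qquad|x|\leq R.
\label{bounded}
\end{equation}
Let $C$ bound $\varrho$ on $\overline B(0,R)$ and $\varrho'$ on $B(0,\delta)$. Fix $\theta\in(0,\frac18]$ and then $M\geq1$ such that
\begin{equation}
\theta\,(R+4|m|+|z|)<\delta,\qquad c^2\theta^D(1+M)^2>C^2.
\label{constants}
\end{equation}
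By \eqref{kink}, there is $t_2\in(0,\delta]$ with $g(t_2v)<t_2/(8M)$. Since $g$ is continuous at $t_2v$, there is a positive $r_2<\min\{r_1,t_2\}$ such that $g(y+t_2v)\leq t_2/(8M)$ for $|y|\leq r_2$. Convexity and $g\geq0$ yield
\begin{equation}
g(y+tv)\leq g(y)+\frac{t}{8M}\qquad\text{for }|y|\leq r_2,\ 0\leq t\leq r_2.
\label{slope}
\end{equation}
For $0<h\leq r$, define
\[
\ell(y)=M\big(s(y)+h\big),\qquad L(y)=y+\ell(y)v,\qquad\cN=\{y:\ |y|\leq r,\ s(y)\geq-h\}.
\]
The affine map $L$ has determinant $1+M$. Fix $r\leq r_2$ so small that $0\leq\ell\leq r_2$ and $|L|\leq r_2$ on $\cN$ for all $h\leq r$. By \eqref{exposed}, we can fix $\kappa>0$ with $\kappa z\cdot y<-1$ on the compact, possibly empty, set $F\cap\{|y|=r\}$. Only $h$ remains to be chosen.

\emph{Step 3: the comparison set.} Consider the convex function
\[
\chi(y)=\theta\,g(L(y))-(1-3\theta)\,s(y)+\theta h\big(\tfrac18+\kappa z\cdot y\big)
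\]
and the Borel set $W=\{y\in\cN:g(y)<\chi(y)\}$. By \eqref{slope}, $g\circ L\leq g+(s+h)/8$ on $\cN$. Thus $g$ and $\chi$ are finite on $W$, and there
\[
(1-\theta)\,g+\big(1-\tfrac{25}{8}\theta\big)s<\theta h\big(\tfrac14+\kappa z\cdot y\big).
\]
By \eqref{kink}, the left side is at least $\theta g+(1-2\theta)\max\{0,-s\}+(1-\frac{25}{8}\theta)s\geq\theta(g+|s|)$. Therefore
\begin{equation}
g(y)+|s(y)|<h\big(\tfrac14+\kappa z\cdot y\big)\qquad\text{for }y\in W.
\label{small}
\end{equation}
As $h\to0$, lower semicontinuity shows that points of $W$ can accumulate only on $F$. We have $z\cdot y\leq0$ on $F$, and the right side of \eqref{small} is negative near $F\cap\{|y|=r\}$. Hence we can fix $h\leq\min\{r,1/\kappa\}$ such that $\kappa z\cdot y\leq\frac14$ and $|y|<r$ on $W$. Then
\begin{equation}
g+|s|<h/2\ \text{ on }W,\qquad W\cap\partial\cN=\emptyset.
\label{inside}
\end{equation}

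Put $W'=W\cap\Supp(\mu')$. For small $t>0$, the point $tv$ lies in $\Lambda\cap\inte\cN$, and the affine part of $\chi$ exceeds $g$ at this point. Since $g\circ L\geq0$ and $g$ is continuous at $tv$, a neighborhood of $tv$ lies in $W'$. Thus $0<|W'|<\infty$.

We also have the comparison property
\begin{equation}
y\in W,\quad x\in\partial\chi(y)\qquad\Longrightarrow\qquad\partial u(x)\subset W.
\label{comparison}
\end{equation}
Indeed, the set $Y=\{y':g(y')<\chi(y)+x\cdot(y'-y)\}$ is convex and contains $y$. It therefore contains the minimizers of $y'\mapsto g(y')-x\cdot y'$, which form $\partial u(x)$. Since $x\in\partial\chi(y)$, we have $Y\cap\cN\subset W$. By \eqref{inside}, $Y$ misses $\partial\cN$. Being convex, it lies in $\cN$, and hence in $W$.

\emph{Step 4: counting mass.} Let $E=(\nabla u)^{-1}(L(W'))$. Take $x\in E$, so that $x\in\partial g(L(y))$ for some $y\in W'$. Applying \eqref{slope} at $L(y)$ gives $v\cdot x\leq1/(8M)$. The subgradient inequality gives $g(y)\geq-\ell(y)\,v\cdot x$, while $g(y)<(s(y)+h)/2$ by \eqref{inside}. Hence
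\[
-\tfrac12\leq M\,v\cdot x\leq\tfrac18,
\]
and $|x|\leq R$ by \eqref{bounded}. Moreover, $\partial\chi(y)$ contains
\[
A(x)\stackrel{def}{=}\theta x+(1-3\theta-\theta M\,v\cdot x)\,m+\theta h\kappa z.
\]
The coefficient of $m$ lies in $[1-4\theta,1-\frac52\theta]$, and $h\kappa\leq1$. So $A(x)$ is a convex combination of $x,m,z,0\in\dom u$. By \eqref{constants}, it lies in $B(m,\delta)$. Thus (a) applies on $A(E)$.

The affine map $A$ has determinant $\theta^D(1+M)$. By \eqref{comparison}, $\nabla u$ maps $A(E)$ into $W$ wherever it is defined. Since $0<\ell\leq\delta$ on $W'$, assumption (c) gives $L(W')\subset\Lambda$. Consequently,
\begin{align*}
C|W'|&\geq\mu'(W)\geq\mu(A(E))\geq c\,\theta^D(1+M)\,|E|,\\
C|E|&\geq\mu(E)=\mu'(L(W'))\geq c\,(1+M)\,|W'|.
\end{align*}
Together, these inequalities contradict \eqref{constants}.
\end{proof}

\textbf{Bibliographical remark.} Localizing at an exposed point by a small tilt is Caffarelli's idea \cite{Caf90,Caf92}, and \eqref{comparison} is the usual comparison of subgradient images. Caffarelli's argument then normalizes a section and applies Alexandrov's estimate. We instead compare the potential with its own stretched copy, which requires only one direction in which the support can be translated into itself.

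\begin{proof}[Proof of Theorem \ref{thm-strict}]
We claim that there are no distinct $x_1,x_2$ with a common subgradient of $\var```

Correction of format: the complete paper continues below without interruption from the proof of Theorem 1.

```latex
We claim that there are no distinct $x_1,x_2$ with a common subgradient of $\varphi$ whose midpoint $m$ satisfies condition (a) of Lemma \ref{lem-stretch} for $(u,\mu,\mu')=(\varphi,\PP,\QQ)$.

Suppose otherwise. Then $\varphi$ is affine on $[x_1,x_2]$ and $\partial\varphi(m)\neq\emptyset$. An affine minorant touching $\varphi$ at $m$ touches it on the whole segment. Hence $x_1,x_2\in\partial\psi(y)$ for every $y\in\partial\varphi(m)$.

On $\inte\dom\varphi$, the convex functions $d_k(z)=k\,[\varphi(m+(z-m)/k)-\varphi(m)]$ decrease to the finite function $d(z)=\varphi'(m;z-m)$. Choose a point $z$ where $d$ is differentiable, and put $y_0=\nabla d(z)$. Then (b) holds by (C2). By (a), we can choose $z_k\to z$ such that $\nabla d_k(z_k)=\nabla\varphi(m+(z_k-m)/k)$ exists and lies in $K$ for all large $k$. So $y_0\in K$ by (C3).

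Since $K$ is a Lipschitz body, (c) holds with $\Lambda=\inte K$ for every $v$ in a non-empty open cone. Choose such a $v$ with $v\cdot x_1\neq v\cdot x_2$. Then (d) holds for $x_1$ or for $x_2$. This contradicts Lemma \ref{lem-stretch} and proves the claim.

(i) A common subgradient at $x$ and $x'$ is a subgradient on all of $[x,x']$. Apply the claim to a short subsegment inside $\Omega$.

(ii) Redefine $\varphi$ to be $+\infty$ outside $\overline\Omega$. Now (a) holds at every point of $\dom\varphi$, and $\psi$ is finite on $\R^D$. By the claim, $\partial\psi$ is single-valued. Thus $\psi\in C^1(\R^D)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-inverse}]
The potential is finite almost everywhere on $\Omega$, so $\Omega\subset\inte\dom\varphi$. We have $\nabla\varphi\in K$ almost everywhere on $\Omega$. By (C1), this holds at every point of $\Omega\setminus\Sigma$, and $\cD\subset\conv K$. In particular, $S(\cD\setminus K)\subset\Sigma$.

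For $y\in\cD$, Theorem \ref{thm-strict}(i) gives $\partial\psi(y)=\{S(y)\}$. By (C1), $y\in\inte\dom\psi$, and for $y'$ near $y$ the set $\partial\psi(y')$ is non-empty and close to $S(y)$. Thus $\cD$ is open and $S$ is continuous. It is onto and proper, since $S^{-1}(Z)=\partial\varphi(Z)$ is non-empty and compact for every non-empty compact $Z\subset\Omega$.

Next we show that
\begin{equation}
x\in\Omega,\quad m\in\partial\varphi(x)\cap\inte K\qquad\Longrightarrow\qquad\partial\varphi(x)=\{m\}.
\label{nocross}
\end{equation}
Suppose that $m'\in\partial\varphi(x)$ and $m'\neq m$. Apply Lemma \ref{lem-stretch} to $(u,\mu,\mu')=(\psi,\QQ,\PP)$ with $y_0=x$, $z=m$, $v=m'-m$ and a small ball $\Lambda$ around $x$. Condition (b) holds because $\partial\psi(m)=\{x\}$, and (a), (c), (d) are immediate. This is a contradiction.

Let $Z=S(\cD\setminus\inte K)$. It contains $\Sigma$ by \eqref{nocross}, and it is closed in $\Omega$ by properness. Since $\cD\setminus K$ is dense in $\cD\setminus\inte K$, we also have $Z\subset\oS$. Thus $Z=\oS$. By \eqref{nocross}, no fiber of $S$ meets both $\inte K$ and its complement. This proves \eqref{preimage}. It follows that $T$ and $S$ are mutually inverse continuous maps between $\Omega\setminus\oS$ and $\cD\cap\inte K$.

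Finally, $\psi$ is finite almost everywhere on $K$, so it has a subgradient at every point of $\inte(\conv K)$. If $\Omega=\R^D$, then these points belong to $\cD$. The reverse inclusion holds since $\cD$ is an open subset of $\conv K$.
\end{proof}

\begin{lemma}[Outward flow]
\label{lem-flow}
Let $K$ be a Lipschitz body and $V\subset\R^D$ an open set. There is a smooth flow $\Phi_\tau$ on $\R^D$ with $\Phi_\tau(V\setminus\inte K)\subset V\setminus K$ for all $\tau>0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-flow}]
Call $e$ \emph{outward} at $b\in\partial K$ if $y+te'\notin K$ for all $y\notin\inte K$ near $b$, all $e'$ near $e$ and all small $t>0$, uniformly in $y$ and $e'$. Outward vectors exist by the epigraph description. They form a convex cone, and each remains outward at nearby boundary points. A partition of unity gives a smooth compactly supported field which is outward on $\partial K$. Multiply it by a smooth non-negative function which is positive exactly on $V$, and let $\Phi$ be its flow. This flow preserves $V$.

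If a trajectory in $V$ passes through $b\in\partial K$, then it is outside $K$ just afterwards. It is in $\inte K$ just before, since otherwise the definition of outward vectors would give $b\notin K$. So a trajectory starting in $V\setminus\inte K$ is outside $K$ at all positive times.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-homotopy}]
Put $V=\partial\varphi(O)=S^{-1}(O)$ and $U=V\setminus K$. Both sets are open. Let $X$ be either $\Sigma\cap O$ or $\oS\cap O$. By \eqref{preimage}, $S(U)\subset X$, and $\partial\varphi(x)\subset V\setminus\inte K$ for $x\in X$. We construct a homotopy inverse of $S:U\to X$ by blurring $T$ and pushing the result out of $K$.

Take $\Phi$ from Lemma \ref{lem-flow}. Let $J_t(x)$ be the average of $T\,1_\Omega$ over $B(x,t)$. It is continuous in $(x,t)$ for $t>0$. Call $t\in(0,\tau]$ \emph{admissible} for $(x,\tau)\in X\times(0,1]$ if
\begin{equation}
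\Phi_\tau\big([\,y,J_t(x)\,]\big)\subset U\qquad\text{for all }y\in\partial\varphi(x).
\label{admissible}
\end{equation}

Fix $(x_0,\tau_0)\in X\times(0,1]$. The compact convex set $\partial\varphi(x_0)$ is mapped by $\Phi_{\tau_0}$ into the open set $U$. Hence it has a compact convex neighborhood $N$ with $\Phi_\tau(N)\subset U$ for $\tau$ near $\tau_0$. By (C1), $N$ contains $\partial\varphi(x)$ and $J_t(x)$ for $x$ near $x_0$ and small $t$. So all $t$ up to some positive threshold are admissible throughout a neighborhood of $(x_0,\tau_0)$.

Average these thresholds with a partition of unity on $X\times(0,1]$. The resulting continuous function $t(x,\tau)>0$ is admissible, since at each point it is at most one of the thresholds valid there. Define
\[
G_\tau(x)=\Phi_\tau\big(J_{t(x,\tau)}(x)\big)\in U.
\]

If $(x',\tau)\to(x,0)$, then $\dist(G_\tau(x'),\partial\varphi(x))\to0$, because $t(x',\tau)\leq\tau$. The map $S$ is continuous on $\cD$ and equals $x$ on $\partial\varphi(x)$. Thus $S(G_\tau(x'))\to x$. Therefore $S\circ G_\tau$, extended by the identity at $\tau=0$, is a homotopy in $X$ from the identity to $S\circ G_1$.

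Conversely, for $y\in U$ and $\sigma\in[0,1]$, put $x=S(y)$ and consider
\[
\Phi_1\big((1-\sigma)\,y+\sigma J_{t(x,1)}(x)\big).
\]
By \eqref{admissible}, this is a homotopy in $U$ from $\Phi_1$ to $G_1\circ S$. The flow itself joins $\Phi_1$ to the identity in $U$. Hence $S:U\to X$ is a homotopy equivalence. Since this holds for both choices of $X$, the inclusion $\Sigma\cap O\hookrightarrow\oS\cap O$ is one as well.

Finally, each $x\in X$ has a neighborhood $X'\subset X$ which $G_1$ maps into a ball contained in $U$. The inclusion $X'\hookrightarrow X$ is homotopic to $S\circ G_1|_{X'}$, so it is null-homotopic. As $O$ is arbitrary, this proves local contractibility.
\end{proof}

\textbf{Bibliographical remark.} The principle that proper maps with contractible fibers preserve homotopy type comes from the theory of cell-like maps \cite{Lacher}. We gave a direct argument, which does not require any prior knowledge of the local structure of $\Sigma$.

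\begin{proof}[Proof of Corollary \ref{cor-cavities}]
(i) The set $\R^D\setminus\inte K$ is a topological manifold with boundary. Its compact components are the closures of the cavities. A compact component of its relatively open subset $\cD\setminus\inte K$ is open and closed in $\R^D\setminus\inte K$. So the compact components of $\cD\setminus\inte K$ are exactly the sets $\overline H\subset\cD$.

The map $S:\cD\setminus\inte K\to\oS$ is proper, onto and has connected fibers. It therefore induces a bijection between components, which preserves compactness in both directions. The equivalence of Theorem \ref{thm-homotopy} restricts to components and gives $H\simeq S(\overline H)$.

(ii) The set $\overline H$ has a neighborhood inside $H\cup K\subset\conv K$. This settles the case $\Omega=\R^D$. In the bounded convex case, take $\varphi$ as in the proof of Theorem \ref{thm-strict}(ii). Let $y\in\overline H$ and $x=\nabla\psi(y)\in\overline\Omega$. If $x\in\partial\Omega$, then $\partial\varphi(x)$ contains the ray from $y$ in the direction of an outer normal to $\Omega$ at $x$. This ray leaves $\overline H$, so it contains a segment in $\inte K$. All points of the segment share the subgradient $x$ of $\psi$. This contradicts Theorem \ref{thm-strict}(i) for the transport from $\QQ$ to $\PP$, because $\overline\Omega$ is a Lipschitz body. Thus $x\in\Omega$ and $y\in\cD$.

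(iii) By (i), each component of $\oS$ is non-compact. Being closed in $\Omega$, it lies in no compact subset of $\Omega$. By Theorem \ref{thm-homotopy}, it is open in $\oS$ and contains exactly one path component of $\Sigma$. This path component is dense in it, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-it}]
The feasible set of \eqref{it} is weakly compact, and the cost is finite and lower semicontinuous on it. So a minimizer exists. Each minimizer is an OT plan between its marginals, and hence is induced by a map. This also applies to the average of two minimizers, which forces uniqueness.

Let $q_w\leq wq$ be the density of $\QQ_w=T_w\sharp\PP$. It suffices to show that $q_w\geq\min\{p,wq\}$ almost everywhere. Suppose that $A=\{q_w<\min\{p,wq\}\}$ has positive measure. Then so does $A'=\{x\in A:T_w(x)\neq x\}$, since otherwise $q_w\geq p$ almost everywhere on $A$. Modify the plan by leaving in place the fraction $\min\{1,(wq-q_w)/p\}$ of the mass at each point of $A'$. The new plan is feasible and strictly cheaper, a contradiction.
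\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-et}]
We have $\partial\varphi_\infty(x)=\conv\NN(x)$, and this set meets $K$ exactly in $\NN(x)$. Let $\Gamma$ be the graph of $\partial\varphi_\infty$ and $\Gamma'=\{(x,y)\in\Gamma:y\notin K\}$. Put $m_t(x,y)=(1-t)x+ty$ and $U_t=m_t(\Gamma')$. Then $U_0=\Sigma_\infty$. For $0<t<1$, the map $m_t:\Gamma\to\R^D$ is a homeomorphism. Its inverse is given by a proximal map and is jointly continuous in $t$ and the point. In particular, $U_t$ is open.

For $0<t<1$, the complement of $U_t$ consists of the points $(1-t)x+ty$ with $y\in\NN(x)$. Every point of the half-open segment $(x,y]$ has $y$ as its only nearest neighbor. Hence $U_t\subset U_{t'}$ for $0\leq t<t'<1$.

This inclusion has the homotopy inverse $m_t\circ m_{t'}^{-1}$. The required homotopies are $m_\sigma\circ m_{t'}^{-1}$ on $U_{t'}$ and $m_t\circ m_\sigma^{-1}$ on $U_t$, with $\sigma\in[t,t']$. When $t=0$, the latter extends continuously by the identity at $\sigma=0$, because $\conv K$ is bounded.

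Every compact subset of $U_*=\bigcup_{t<1}U_t$ lies in some $U_t$. Thus $U_{1/2}\subset U_*$ is a weak equivalence of open sets, and Whitehead's theorem gives $\Sigma_\infty\simeq U_*$.

A point $a$ is outside $U_*$ if and only if some $y\in K$ is a nearest neighbor of $y+\lambda(a-y)$ for all $\lambda\geq0$. Equivalently, the projection of $a$ onto $\conv K$ lies in $K$. So $U_*$ deformation retracts onto $\conv K\setminus K$ along this projection. Finally, fix $b\in\inte(\conv K)$. The homotopy
\[
y\mapsto y+\sigma\,\frac{\dist(y,K)}{2\diam K}\,(b-y),\qquad\sigma\in[0,1],
\]
maps $\conv K\setminus K$ into $\Gap(K)$ for every $\sigma>0$. Hence these two sets are homotopy equivalent.
\end{proof}

\textbf{Bibliographical remark.} The deformation $m_t$ is the Euclidean form of the Lax--Oleinik homotopy of Cannarsa, Cheng and Fathi \cite{CCF}.

\begin{proof}[Proof of Theorem \ref{thm-main}]
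For finite $w$, Proposition \ref{prop-it} allows us to apply Theorems \ref{thm-inverse} and \ref{thm-homotopy} to $(\PP,\QQ_w)$ with $O=\R^D$. Here $\cD\setminus K=\Gap(K)$. For $w=\infty$, use Proposition \ref{prop-et}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-thin}]
Write points as $(a,b,s)$. Then $\conv K=\{|b|+\max(|a|,|s|)\leq1\}$, and $\Gap(K)$ is its interior with $\{a=0,\,s=0\}$ removed. Shrinking $b$ to zero leaves a punctured convex open set in $\R^4$. So $\Gap(K)\simeq\mathbb S^3$, and Proposition \ref{prop-et} gives the claim about $\Sigma_\infty$.

Now let $w=1$ and $\varepsilon\leq\frac12$. The potential is unique up to a constant, so it is invariant under orthogonal maps of $a$, of $b$ and of $s$. Since $\varphi(x)=\max_{y\in K}\{x\cdot y-\psi(y)\}$, we get
\[
\varphi(a,b,s)=\max\big\{\alpha(|a|)+|s|,\ \beta(|b|)\big\},
\]
where
\[
\alpha(|a|)=\max_{y\in\mathbb B}\{a\cdot y-\psi(y,0,1)\},\qquad\beta(|b|)=\max_{y\in\mathbb B}\{b\cdot y-\psi(0,y,0)\}.
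\]
These two radial convex functions on $\R^3$ are $C^1$. Otherwise, a set of positive $\QQ$-measure in one of the discs could be reached only from a $\PP$-null set. Normalize $\alpha(0)=0$. The even convex function $\psi$ is minimal at the origin, so $\beta(0)\geq0$. We show that $\beta(0)=0$.

The points $(y,0,\pm1)$ with $|y|<\alpha'(r)$ can be reached only from $\{|a|<r\}$. Hence $(1-\varepsilon)\alpha'(r)^3\leq\PP(|a|<r)\leq r^3/2$, and so $\alpha(r)\leq r^2/2$. Therefore, for $\lambda\geq0$, the set $\{(a,s):\alpha(|a|)+|s|<\lambda\}$ has Gaussian measure at least $c\min\{\lambda,1\}^{5/2}$. Here and below, $c>0$ denotes absolute constants.

The region $\{\alpha(|a|)+|s|<\beta(|b|)\}$ is mapped into $K_0$, so it has mass at most $\varepsilon$. Considering its part with $|b|>2$, we obtain $\beta(2)\leq1$ for small $\varepsilon$. Now let $1\leq r<r+2\delta\leq2$. The part with $r<|b|<r+\delta$ is mapped into the disc of radius $\beta'(r+\delta)$ in $K_0$. Thus
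\[
c\,\delta\,\beta(r)^{5/2}\leq\varepsilon\,\beta'(r+\delta)^3\leq\varepsilon\,\delta^{-3}\beta(r+2\delta)^3.
\]
With $\beta_k=\beta(1+2^{-k})$ and $\delta=2^{-k-2}$, this becomes
\[
\beta_{k+1}\leq(\varepsilon/c)^{2/5}\,2^{8(k+2)/5}\,\beta_k^{6/5}.
\]
If $(\varepsilon/c)^{2/5}2^{16/5}\leq2^{-8}$, then induction gives $\beta_k\leq2^{-8k}$. Hence $\beta(1)=0$, and so $\beta(0)=0$.

The potential is the maximum of three $C^1$ functions whose derivatives in $s$ are $1$, $-1$ and $0$. It fails to be differentiable exactly where at least two of them attain the maximum:
\[
\Sigma_1=\big\{|s|=(\beta(|b|)-\alpha(|a|))_+\big\}.
\]
For $t\in[0,1]$, consider the self-map of $\Sigma_1$ given by
\[
(a,b,s)\mapsto\big(a,\ tb,\ \operatorname{sgn}(s)\,(\beta(t|b|)-\alpha(|a|))_+\big).
\]
It is jointly continuous, also at $s=0$, because its last coordinate is at most $|s|$ in absolute value. As $t$ goes from $1$ to $0$, it deformation retracts $\Sigma_1$ onto $\R^3\times\{0\}\times\{0\}$, since $\beta(0)=0$.
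\end{proof}

\textbf{Bibliographical remark.} In this example, $\psi$ is affine on a segment that crosses $K_0$. Mooney \cite{Mooney} constructs singular segments of a similar kind through an obstacle problem.

\begin{proof}[Proof of Proposition \ref{prop-fill}]
Choose $\eta$ so small that $N=\{y:\dist(y,H)<\eta\}$ satisfies $\overline N\subset\cD$ and $\partial N\subset\inte K$. Put $Z=S(\partial N)$. By Theorem \ref{thm-inverse}, $Z$ misses $\oS$, and $T\circ S$ is the identity on $\partial N$. Thus $|G(S(y))-y|<\eta$ on $\partial N$, while every point of $H$ is at distance at least $\eta$ from $\partial N$. Hence $G\circ S$ has Brouwer degree one on $N$ at every point of $H$, and it attains that point.
\end{proof}

\end{document}
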